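# The Surge Law Holds over Whole Training Runs of Adam-Style Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam, RMSprop and Lion are standard optimizers in deep learning, and their learning rate must be retuned when the batch size changes. Li et al. derived a "surge" law, in which the optimal learning rate grows like $\sqrt B$ and then falls like $1/\sqrt B$. Their derivation concerns one step of sign descent with independent noise coordinates. We prove the law for whole runs of the actual optimizers on noisy quadratics. First, for any fixed number of steps, the optimal learning rate follows the surge formula up to dimension-free constants, allowing dense Hessians and strongly correlated noise. For one step we obtain the sharp formula with an explicit error. Second, for power-law spectra and a fixed sample budget, the constants are also independent of the length of the run. The peak then lies at the critical batch size and moves to the right as a power of the loss. For signSGD we find the exact limiting curve.

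## 1 Introduction

The batch size $B$ of a large training run is often dictated by hardware, so one needs to know how the best learning rate $\epsilon_{opt}$ moves with it. For one SGD step on a quadratic loss, McCandlish et al. [1] found the increasing law $\epsilon_{opt}\propto 1/(1+\mathcal B_{noise}/B)$. Li et al. [2] replaced the gradient by its sign. When noise dominates every coordinate, their Theorem 3 approximates $\epsilon_{opt}$ by

$$
\epsilon_{surge}(B)=\frac{\epsilon_{max}}{\frac12\left(\sqrt{\mathcal B_{noise}/B}+\sqrt{B/\mathcal B_{noise}}\right)} .\tag{1}
$$

That theorem optimizes a single step, uses the sign as a proxy for Adam, and treats the noise coordinates as independent. A learning-rate sweep instead scores a whole run, during which the gradient changes and the optimizer remembers its past.

For whole runs, the closest result we know is that of Wang et al. [3]. They obtain a learning rate of the form $\min\{c\sqrt B,B^{-1/2}\}$ for a stochastic differential equation (SDE) model of signSGD with a diagonal Hessian. There the falling branch is the boundary of an assumed constraint $\epsilon\sqrt B\lesssim1$, and the extension to Adam is heuristic.

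In this paper we prove

$$
c\,\epsilon_{surge}(B)\le\epsilon_{opt}(B)\le C\,\epsilon_{surge}(B)\tag{2}
$$

for discrete runs of Adam, RMSprop, Adagrad, Lion, Signum and signSGD, in a noise-dominated regime defined by the problem data. For the mean training loss, the optimum is taken over all learning rates. For the final loss, we discard rates whose first step multiplies the loss by more than a constant $M$. This constant is arbitrary, and $c,C$ do not depend on it.

The main tool is a linearization of these optimizers that needs no small effective step size. It remains valid past the stability threshold, which lets us derive the falling branch.

## 2 Theorems

### 2.1 Batch Size and Optimal Learning Rate

Let $L(\theta)=\frac12\|\theta\|_H^2$, where $\|v\|_H^2=v^\top Hv$ and $H\succeq0$ is a $d\times d$ matrix. Assume $\ell:=\|\theta_0\|_H>0$. For real $B>0$, the mini-batch gradient is

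$$
G_t=H\theta_{t-1}+B^{-1/2}SZ_t,\qquad S=\operatorname{diag}(\sigma_i)\succ0 .
$$

The $Z_t\sim\mathcal N(0,R)$ are independent, and $R$ is a correlation matrix. The calculation in [2] has $R=I$. We write $\mu=H\theta_0$ and $r=S^{-1}\mu$.

An **Adam-style rule** is an update

$$
\theta_t=\theta_{t-1}-\epsilon V_t,\qquad V_{t,i}=\Phi_t(G_{1,i},\dots,G_{t,i}),
$$

where each $\Phi_t$ is Borel, bounded, odd, continuous almost everywhere, and invariant under positive scaling. For a standard Gaussian vector $w$ we require

$$
K_{t,s}:=\mathbb E[w_s\Phi_t(w)]\ge0,\qquad K_{t,t}>0 .
$$

Appendix A verifies this for the six optimizers above, with the denominator stabilizer set to zero as in [2]. Any fixed positive schedule can be absorbed into $\Phi_t$.

We score a run of $T$ steps in one of two ways.

* **Mean loss:** $J=\frac1T\sum_{t=1}^T\mathbb EL(\theta_t)$, minimized over all $\epsilon\ge0$.
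* **Final loss:** $J=\mathbb EL(\theta_T)$, minimized over the *admissible* $\epsilon\ge0$, those with $\mathbb EL(\theta_1)\le ML(\theta_0)$. Here $M\ge2$ is arbitrary.

We write $\epsilon_{opt}$ for any minimizer and $J_{opt}$ for the minimum. At $T=1$ both scores give the problem of [2].

Let $\Lambda$ be the largest eigenvalue of $S^{-1}H$, and put $A=S^{-1}H/\Lambda$. Write $\circ$ for the entrywise product, and fix a diagonal matrix $\Omega=\operatorname{diag}(\omega_i)\succeq H\circ R$. The problem is **$\kappa$-regular** if

$$
\operatorname{tr}\Omega\le\kappa\operatorname{tr}(HR),\qquad \|\theta_0\|_H^2\le\kappa\|A\theta_0\|_H^2 .\tag{3}
$$

With $\omega_i=\sum_j|H_{ij}R_{ij}|$, the first condition holds with $\kappa=1$ for independent noise, and also when the noise covariance is proportional to $H$. With $\omega_i=\|R\|H_{ii}$, it holds with $\kappa$ equal to the condition number of $R$. The second condition says that a fixed share of the initial loss lies in sharp directions.

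From now on the constants in (1) are

$$
D=\frac2\pi\sum_{i,j}H_{ij}\arcsin R_{ij},\qquad
\mathcal B_{noise}=\frac{\pi D}{2\,r^\top Hr},\qquad
\epsilon_{max}=\frac{\mu^\top r}{2\sqrt{D\,r^\top Hr}} .
$$

We begin with one step.

**Theorem 1.** *Take $T=1$ and $V_1=\operatorname{sign}(G_1)$, and assume the first condition in (3). Put*

$$
\delta=B\|r\|_\infty^2,\qquad \chi^2=\frac{\Lambda\,\mu^\top r}{r^\top Hr},\qquad \eta=\frac{\chi\delta}6+2\sqrt\kappa\,\delta^{1/4}.
$$

*If $\eta<1$, then*

$$
\frac{1-\delta/6}{(1+\eta)^2}\le\frac{\epsilon_{opt}(B)}{\epsilon_{surge}(B)}\le\frac1{(1-\eta)^2}.
$$

*For $R=I$ one may take $\eta=\chi\delta/6+\delta$.*

The proof is in Appendix B. For $R=I$ this recovers the formula of [2]. They omit the diagonal terms of $r^\top Hr$, which changes the value of (1) by a factor $1+O(\delta)$.

For a run of $T$ steps we use two small parameters:

$$
\delta(B)=B\max_{0\le j<T}\|A^jr\|_\infty^2,\qquad
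\rho=\max\Big\{\max_i\frac{\omega_i}{\Lambda\sigma_i},\ \sup_{i,\ 1\le j<T,\ k\ge1}\big(A^jR^{\circ k}(A^j)^\top\big)_{ii}\Big\}.
$$

Small $\delta$ is the hypothesis of [2], extended to the directions visited by the run. Small $\rho$ says that the sharp directions are spread over many coordinates. With $\omega_i=\|R\|H_{ii}$ it is bounded by

$$
\rho\le\|R\|\,\frac{\sigma_{max}}{\sigma_{min}}\,\max_i\frac{H_{ii}}{\Lambda\sigma_i}.\tag{4}
$$

Such spreading is already needed, on average, for the peak in [2] to lie in the noise-dominated range. Indeed, for $R=I$ we have $\mathcal B_{noise}\|r\|_\infty^2\ge\sum_iH_{ii}/(\Lambda\sum_i\sigma_i)$.

Define the normalized variables

$$
x=\epsilon\sqrt B\,\Lambda,\qquad B_0=\frac{\operatorname{tr}(HR)}{\Lambda^2\ell^2},\qquad u=\frac B{B_0},\qquad \Delta^2=x^2\Big(1+\frac1u\Big).
$$

Let $\xi_{t,i}=\Phi_t(Z_{1,i},\dots,Z_{t,i})$ be the update produced by pure noise. The **linear run** is

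$$
y_0=\theta_0,\qquad y_t=y_{t-1}-x\sum_{s=1}^tK_{t,s}Ay_{s-1}-\epsilon\xi_t .\tag{5}
$$

**Theorem 2.** *Fix an Adam-style rule, $T$, $\kappa$, $\bar\Delta$ and $\eta>0$. There is $\delta_0>0$ such that, for every $\kappa$-regular problem with $\max\{\delta(B),\rho\}\le\delta_0$ and $\Delta\le\bar\Delta$,*

$$
|\mathbb EL(\theta_t)-\mathbb EL(y_t)|\le\eta\,(x+x^2/u)\,L(\theta_0)\qquad(t\le T).
$$

The proof is in Appendix C. The factor $x+x^2/u$ makes the estimate useful even for tiny batches, where the attainable decrease in loss is tiny. It leads to our main result.

**Theorem 3.** *Fix an Adam-style rule, $T$ and $\kappa$. There are constants $0<c<C$ depending only on these, and $\delta_0>0$ depending also on $M$, with the following property. For both scores, every $\kappa$-regular problem in any dimension, and every $B$ with $\max\{\delta(B),\rho\}\le\delta_0$,*

$$
c\le\frac{\epsilon_{opt}(B)}{\epsilon_{surge}(B)}\le C,\qquad
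\frac{c}{1+\mathcal B_{noise}/B}\le\frac{L(\theta_0)-J_{opt}}{L(\theta_0)}\le\frac{C}{1+\mathcal B_{noise}/B}.
$$

The proof is in Appendix D. Section 3 gives problems in which the permitted range of $B$ extends arbitrarily far beyond the peak. Without such hypotheses there is no general law, even in the model of [2].

**Theorem 4.** *Let $f$ be positive and continuous on $[B_1,B_2]\subset(0,\infty)$, and let $\eta>0$. There is a problem with $R=I$ and $H\succ0$ whose one-step sign optimum satisfies $|\epsilon_{opt}(B)/f(B)-1|<\eta$ on $[B_1,B_2]$.*

The proof is in Appendix E. In particular, the curve can have arbitrarily many surges.

### 2.2 Data/Time Efficiency Trade-off

We now fix the number of samples $N=BT$, so a larger batch means fewer steps. A rule has **fading memory** if there are $c_0,C_0>0$ and $\vartheta\in(0,1)$ such that

$$
K_{t,t}\ge c_0,\qquad K_{t,s}+|\mathbb E\,\Phi_t(w)\Phi_s(w)|\le C_0\vartheta^{t-s}\qquad(s\le t).
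$$

This holds for Adam with $\beta_1^2<\beta_2$, and for RMSprop, Lion, Signum and signSGD.

Define probability measures $\nu_d$ and $m_d$ on $[0,1]$ by

$$
\int f\,d\nu_d=\frac{\theta_0^\top Hf(A)\theta_0}{\ell^2},\qquad \int f\,dm_d=\frac{\operatorname{tr}(Hf(A))}{\operatorname{tr}H}.
$$

A **power-law family** is a sequence of problems with $d\to\infty$ and the following properties.

1. For a constant $\kappa_0$ we have $\kappa_0^{-1}I\preceq R\preceq\kappa_0I$. With $\omega_i=\kappa_0H_{ii}$, both $\rho$ and $\delta(B_0)$ tend to zero for each fixed $T$.
2. The measures converge weakly to $\nu$ and $m$. For some $p>0$ and $0\le q<1$, we have $\nu([0,\lambda])\asymp\lambda^p$ and $m([0,\lambda])\asymp\lambda^q$ on $(0,1]$.

Here $\asymp$ means equality up to constant factors. Put

$$
n=N/B_0,\qquad T_*=n^{1/(p+2-q)},\qquad B_{peak}=N/T_* .
$$

**Theorem 5.** *Take a rule with fading memory and a power-law family. Use the final loss, or the mean loss if $p<1$. There is $n_0$ such that, for all $n,T\ge n_0$ and all $d\ge d_0(n,T,M)$,*

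$$
\epsilon_{opt}\asymp\frac{(\Lambda\sqrt{B_{peak}})^{-1}}{\frac12\left(\sqrt{B_{peak}/B}+\sqrt{B/B_{peak}}\right)},\qquad
\frac{J_{opt}}{L(\theta_0)}\asymp T_*^{-p}\Big(1+\frac B{B_{peak}}\Big)^p .
$$

*The implied constants do not depend on $n$, $T$, $d$ or $M$.*

The proof is in Appendix F. The second formula identifies $B_{peak}$, up to constants, as the largest batch size that costs no data efficiency. Eliminating $N$ for $B\le B_{peak}$ gives

$$
B_{peak}\asymp B_0\,\big(L(\theta_0)/J_{opt}\big)^{(p+1-q)/p}.
$$

This has the form of the empirical law of Kaplan et al. [4], which [2] uses as an input to explain the motion of the peak.

**Theorem 6.** *In Theorem 5 take signSGD, $R=I$ and the final loss. Suppose that $1\in\operatorname{supp}\nu$, and that $\nu([0,\lambda])\sim c_\nu\lambda^p$ and $m([0,\lambda])\sim c_m\lambda^q$ as $\lambda\to0$. There is an explicit constant multiple $\hat B$ of $B_{peak}$ such that*

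$$
\epsilon_{opt}\sim\frac{\sqrt{2\pi}}{\Lambda\sqrt{\hat B}}\,\min\Big\{\sqrt{B/\hat B},\sqrt{\hat B/B}\Big\},
$$

*where first $d\to\infty$, and then $n,T\to\infty$ at any relative rate.*

The proof is in Appendix G. Over long runs the rounded peak of (1) becomes a corner.

### 2.3 Summary

1. At every fixed horizon, the optimal learning rate of an Adam-style rule follows (1) up to constants in the noise-dominated regime. Correlations change the location and height of the peak through $D$.
2. At a fixed sample budget on power-law problems, the peak is at the critical batch size, which grows as a power of the inverse loss.

## 3 Examples

We report no experiments. The following limits $d\to\infty$ illustrate the hypotheses and the conclusions.

**One sharp direction.** Let $S=R=I$, $H=I+\frac{\Lambda-1}d\mathbf 1\mathbf 1^\top$ and $\theta_0\propto\mathbf 1$, with $1\ll\Lambda\ll d$. Then $\kappa=1$, and $\rho$ and $\delta(\mathcal B_{noise})$ are $O(1/\Lambda)$. Fix $B/\mathcal B_{noise}$ and put $z=\sqrt{2/\pi}\,x$. By Theorem 2, the relative final loss of signSGD tends to $(1-z)^{2T}+Tz^2\mathcal B_{noise}/B$. Minimizing gives the limiting curve

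$$
\frac B{\mathcal B_{noise}}=\frac z{(1-z)^{2T-1}},\qquad \frac{\epsilon_{opt}}{\epsilon_{max}}=2\sqrt{z(1-z)^{2T-1}},\qquad 0<z<1 .
$$

This is (1) only when $T=1$. Its height has order $T^{-1/2}$, so the constants in Theorem 3 must depend on $T$.

**Noise covariance equal to the Hessian.** Let $S=I$, $H=R=(1-d^{-1/4})I+d^{-1/4}\mathbf 1\mathbf 1^\top$ and $\theta_0\propto\mathbf 1$. With the row-sum choice of $\Omega$ we have $\kappa=1$, $\Lambda\sim d^{3/4}$ and $\omega_i\sim d^{1/2}$. The second term in $\rho$ is at most $\Lambda/d+\Lambda^{-2}$. Thus $\rho$ and $\delta(\mathcal B_{noise})$ are $O(d^{-1/4})$, and Theorem 3 applies. Ignoring the correlations would underestimate $\mathcal B_{noise}$ by a factor of order $\sqrt d$.

**Power laws.** Let $S=R=I$. Let $H$ have eigenvalues $j^{-\gamma}$, with $\gamma>1$, in a Hadamard basis, and let the initial loss in mode $j$ be proportional to $j^{-1-p\gamma}$. Then $H_{ii}=O(1/d)$ and $(A^jr)_i^2\le H_{ii}\ell^2$, so $\rho$ and $\delta(B_0)$ are $O(1/d)$. Theorems 5 and 6 apply with $q=1-1/\gamma$.

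**Small $\delta$ alone is not enough.** Let $S=R=I$ and $h=1/\log d$. On half of the coordinates set $(\sqrt B\,r_i,v_i)=(h,2)$, and on the other half set it to $(2h,-1)$. Take $H=I+d^{-1/2}\mathbf 1\mathbf 1^\top+vv^\top$. Since $v^\top r=0$, formula (1) treats $\mathbb E\|V_1\|_H^2$ as being of order $h^2d^{3/2}$. In fact it is at least $(v^\top\mathbb EV_1)^2\asymp h^6d^2$. Hence $\epsilon_{opt}/\epsilon_{surge}\to0$ for one step although $\delta\to0$, and the dependence on $\chi$ in Theorem 1 cannot be dropped.

## 4 Discussion

The mechanism behind the surge is visible in (5). The effective step is $x=\epsilon\sqrt B\Lambda$. At small batches, noise makes the best $x$ proportional to $B$. At large batches, curvature holds it at order one. Dividing by $\sqrt B$ gives the two branches.

The results have several limits. The loss is a convex quadratic, and the noise is Gaussian with fixed covariance. The momentum parameters do not vary with $B$. The threshold $\delta_0$ is dimension-free but not explicit, so in Theorems 5 and 6 the dimension grows before the horizon does. For the final loss, we do not rule out a run that blows up at its first step and later recovers.

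## 5 Related Work

The one-step framework is due to [1], and the surge formula to [2]. Su [5] extends the one-step calculation to momentum and Adam by mean-field approximations. Filatov et al. [6] study the joint dependence on batch size and token budget empirically. Dang et al. [7] show that the best scaling exponent for sign descent with momentum depends on the direction in a noisy quadratic.

The idea that noise turns a normalized update into preconditioned SGD appears in the SDE analyses of Malladi et al. [8] and Compagnoni et al. [9]. Xiao et al. [10] prove a high-dimensional limit for signSGD in which the classical arcsine covariance appears. These continuous-time descriptions do not reach effective steps of order one, where the falling branch lies.

Zhang et al. [11] study batch size in noisy quadratics with a fixed preconditioner, and Cohen et al. [12] study the preconditioned stability threshold of Adam. The bias–variance balance behind Theorem 5 is familiar from power-law analyses such as [3]. The diagonal Hessians of [3] have $\rho\ge1$, so their setting and ours are complementary.

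## 6 Conclusion

We extended the surge law from one sign step with independent noise to whole runs of Adam-style optimizers with correlated noise. On power-law problems we also derived the location and motion of the peak, and its exact shape for signSGD.

## Appendix A. Update Rules and Gaussian Estimates

**The rules.** Adam with $0\le\beta_1<1$ and $0<\beta_2<1$ has

$$
\Phi_t=\sum_{s\le t}\operatorname{sign}(w_s)\,p_{t,s},\qquad
p_{t,s}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t}\frac{|w_s|}{\sqrt{\hat v_t}},\qquad
\hat v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{s\le t}\beta_2^{t-s}w_s^2 .
$$

Thus $0\le p_{t,s}\le(1-\beta_2)^{-1/2}(\beta_1/\sqrt{\beta_2})^{t-s}$. The signs of the $w_s$ are independent of their magnitudes, so

$$
K_{t,s}=\mathbb E\,|w_s|p_{t,s},\qquad \mathbb E\,\Phi_t\Phi_s=\sum_{j\le s}\mathbb E\,p_{t,j}p_{s,j}.
$$

Cauchy–Schwarz and $\mathbb E\hat v_t=1$ give $K_{t,t}\ge2(1-\beta_1)/\pi$. Hence this is an Adam-style rule, with fading memory if $\beta_1^2<\beta_2$. RMSprop is the case $\beta_1=0$, up to factors bounded above and below. Adagrad, $\Phi_t=w_t/(\sum_{s\le t}w_s^2)^{1/2}$, is Adam-style by the same symmetry.

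SignSGD, Signum and Lion have $\Phi_t=\operatorname{sign}(\sum_s\gamma_{t-s}w_s)$, with $\gamma_0>0$ and geometrically decaying $\gamma_j\ge0$. Then $K_{t,s}=\sqrt{2/\pi}\,\gamma_{t-s}/(\sum_{j<t}\gamma_j^2)^{1/2}$. The signs of two centered Gaussians with correlation $\varrho$ have covariance $\frac2\pi\arcsin\varrho$, so these rules also have fading memory.

**Norms.** Put $|v|^2=\Lambda\sum_i\sigma_iv_i^2$ for vectors $v$. The matrix $A$ is self-adjoint for both $|\cdot|$ and $\|\cdot\|_H$, and its spectrum lies in $[0,1]$. Therefore

$$
|Av|\le\|v\|_H\le|v|,\qquad v^\top\Omega v\le\rho|v|^2 .\tag{6}
$$

To obtain (4), note that $\tilde A=S^{1/2}AS^{-1/2}$ is symmetric and that $R^{\circ k}\preceq\|R\|I$ by the Schur product theorem. Then use $\sum_l(A^j)_{il}^2\le(\sigma_{max}/\sigma_{min})(\tilde A^{2j})_{ii}$ and $(\tilde A^{2j})_{ii}\le\tilde A_{ii}=H_{ii}/(\Lambda\sigma_i)$.

**Gaussian facts.** Write $Z^i=(Z_{s,i})_s$ for the noise history of coordinate $i$, and $f(Z)$ for the vector $(f(Z^i))_i$. We use the following standard facts [13].

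* The orthonormal Hermite polynomials satisfy $\mathbb E\,\mathsf h_\alpha(Z^i)\mathsf h_{\alpha'}(Z^j)=\mathbf 1_{\alpha=\alpha'}R_{ij}^{|\alpha|}$.
* Polynomials are dense in Gaussian $L^4$. A polynomial $f$ of degree at most $n$ satisfies $(\mathbb Ef^4)^{1/2}\le3^n\mathbb Ef^2$ (hypercontractivity).
* Let $\zeta$ be standard Gaussian and $\partial_l^*=\zeta_l-\partial_l$. For polynomials $F_l$ of degree at most $n$,

$$
\mathbb E\Big(\sum_l\partial_l^*F_l\Big)^2=\sum_l\mathbb EF_l^2+\sum_{l,l'}\mathbb E\,\partial_{l'}F_l\,\partial_lF_{l'}\le(n+1)\sum_l\mathbb EF_l^2 .\tag{7}
$$

**Lemma 7.** *If $W_i=f_i(Z^i)$ are centered and square integrable, then $\mathbb E\|W\|_H^2\le\sum_i\omega_i\mathbb EW_i^2$.*

*Proof.* Let $c_\alpha\in\mathbb R^d$ collect the Hermite coefficients of the $f_i$. Then $\mathbb E\|W\|_H^2=\sum_{\alpha\ne0}c_\alpha^\top(H\circ R^{\circ|\alpha|})c_\alpha$. For $k\ge1$ the Schur product theorem gives

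$$
\Omega-H\circ R^{\circ k}=(\Omega-H\circ R)\circ R^{\circ(k-1)}\succeq0 .\qquad\square
$$

The next lemma controls the interaction between the optimizer's state and the displacement caused by the same noise.

**Lemma 8.** *Let $k,\phi$ be polynomials on $\mathbb R^T$ with Gaussian mean zero. Let $Q=AP(A)$, where $|P|\le1$ on $[0,1]$. Then*

$$
\mathbb E\,\|k(Z)\circ(Q\phi(Z))\|_H^2\le C(k,\phi)\,\rho\operatorname{tr}\Omega .
$$

*Proof.* Write $Z_s=\Gamma\zeta_s$, where $\Gamma\Gamma^\top=R$ and the $\zeta_s$ are independent standard Gaussians. Since $k$ is centered, the Hermite recurrence gives polynomials $h_s$ with $k(w)=\sum_s(w_sh_s-\partial_sh_s)$. Put $v=Q\phi(Z)$. The product rule gives

$$
k(Z^i)v_i=\sum_s\Big[\sum_l\partial_{s,l}^*\big(\Gamma_{il}h_s(Z^i)v_i\big)+h_s(Z^i)\big((Q\circ R)\,\partial_s\phi(Z)\big)_i\Big],
$$

where $\partial^*_{s,l}$ acts on $\zeta_{s,l}$. Fix $s$.

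For the first vector, apply (7) to each component after multiplying by $H^{1/2}$. Its mean squared $H$-norm is at most

$$
C\,\mathbb E\,(h_s(Z)\circ v)^\top(H\circ R)(h_s(Z)\circ v)\le C\sum_i\omega_i\mathbb Ev_i^2\le C\rho\,\mathbb E\|\phi(Z)\|_H^2\le C\rho\operatorname{tr}\Omega .
$$

The three steps use hypercontractivity, (6) and Lemma 7.

For the second vector, let $Y=(HP(A))\circ R$, so that $Q\circ R=(\Lambda S)^{-1}Y$. Since $-H\preceq HP(A)\preceq H$, we have $-\Omega\preceq Y\preceq\Omega$. Hence $Y=\Omega^{1/2}Y'\Omega^{1/2}$ with $\|Y'\|\le1$, and

$$
|(Q\circ R)v'|^2=v'^\top Y(\Lambda S)^{-1}Yv'\le\rho\,v'^\top\Omega v'
$$

for every $v'$. Take $v'=\partial_s\phi(Z)$, and remove the factors $h_s(Z^i)$ by (6) and hypercontractivity. This again gives $C\rho\operatorname{tr}\Omega$. $\square$

## Appendix B. Proof of Theorem 1

Put $a=\sqrt B\,r$, $c_1=\sqrt{2/\pi}$, $\psi(t)=\operatorname{erf}(t/\sqrt2)$ and $e=\mathbb EV_1=(\psi(a_i))_i$. Minimizing a quadratic in $\epsilon$, and rearranging (1), we have

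$$
\epsilon_{opt}=\frac{\mu^\top e}{\|e\|_H^2+\mathbb E\|V_1-e\|_H^2},\qquad
\epsilon_{surge}=\frac{c_1\mu^\top a}{c_1^2\|a\|_H^2+D}.\tag{8}
$$

Since $1-t^2/6\le\psi(t)/(c_1t)\le1$, the ratio of the numerators lies in $[1-\delta/6,1]$. By (6),

$$
\|e-c_1a\|_H\le\frac\delta6c_1|a|=\frac{\chi\delta}6\,c_1\|a\|_H .
$$

Let $\xi=\operatorname{sign}(Z_1)$. The arcsine formula gives $\mathbb E\|\xi\|_H^2=D$, and keeping only the linear Hermite term gives $D\ge\frac2\pi\operatorname{tr}(HR)$. Also $\mathbb E(V_{1,i}-\xi_i)^2\le4|a_i|/\sqrt{2\pi}$. By Lemma 7,

$$
\mathbb E\|V_1-e-\xi\|_H^2\le\sqrt{2\pi}\,\kappa\sqrt\delta\,D .
$$

The triangle inequality now puts the ratio of the denominators in $[(1-\eta)^2,(1+\eta)^2]$. If $R=I$, use instead $\mathbb E\|V_1-e\|_H^2=\sum_iH_{ii}(1-e_i^2)\in[(1-\delta)D,D]$. $\square$

## Appendix C. Proof of Theorem 2

It suffices to prove an error $o(x+x^2/u)\ell^2$ along an arbitrary sequence of problems, batch sizes and rates with $\delta,\rho\to0$ and $0<\Delta\le\bar\Delta$. Constants below depend only on the rule, $T$, $\kappa$ and $\bar\Delta$. Note that $x\le\Delta$ and $\epsilon^2\operatorname{tr}\Omega\le\kappa\Delta^2\ell^2$.

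Define polynomials by $g_{s,s}=1$ and

$$
g_{t,s}(z)=g_{t-1,s}(z)-z\sum_{j=s+1}^tK_{t,j}\,g_{j-1,s}(z).\tag{9}
$$

Then

$$
y_t=g_{t,0}(xA)\theta_0-\epsilon\sum_{s=1}^tg_{t,s}(xA)\xi_s .\tag{10}
$$

Put $a_t=(x/\epsilon)A\theta_{t-1}$, $b_t=(x/\epsilon)Ay_{t-1}$ and $X_t=a_t+Z_t$. Scale invariance gives $V_t=\Phi_t(X)$. With $\mathcal R_t=\epsilon(V_t-\xi_t-\sum_sK_{t,s}a_s)$, we have

$$
\theta_t-y_t=-\sum_{s=1}^tg_{t,s}(xA)\mathcal R_s .\tag{11}
$$

We prove by induction on $t$ that

$$
\mathcal R_t=U_t+U_t',\qquad \mathbb EU_t=0,\quad \mathbb E\|U_t\|_H^2=o(\Delta^2\ell^2),\quad \mathbb E\|U_t'\|_H^2=o(x^2\ell^2).\tag{12}
$$

Introduce the weights $\pi_i=\epsilon^2\Lambda\sigma_i/(x^2\ell^2)$. For $s\le t$, the induction hypothesis, (6), (10), (11) and Lemma 7 give

$$
\sum_i\pi_i\mathbb Eb_{s,i}^2=O(1),\qquad\sum_i\pi_i\mathbb E(a_{s,i}-b_{s,i})^2=o(1).\tag{13}
$$

For $t=1$ no hypothesis is needed, since $a_1=b_1$.

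**Step 1: coordinates with a large signal are negligible.** By (10),

$$
b_s=g_{s-1,0}(xA)\sqrt B\,r-\sum_{1\le j<s}xA\,g_{s-1,j}(xA)\xi_j .\tag{14}
$$

The covariance of $\xi_j$ is a nonnegative combination of the matrices $R^{\circ k}$, $k\ge1$, with total weight $\mathbb E\Phi_j^2$. Hence $\max_i\mathbb Eb_{s,i}^2\le C(\delta+\rho)\to0$.

Let $b_s^{(n)}$ be (14) with each $\Phi_j$ truncated to Hermite degree $n$. By (6) and Lemma 7,

$$
\sum_i\pi_i\mathbb E(b_{s,i}-b_{s,i}^{(n)})^2\le\eta_n,
$$

where $\eta_n\to0$ as $n\to\infty$, uniformly along the sequence. For any random variables $|h_i|\le1$, Cauchy–Schwarz and hypercontractivity therefore give

$$
\sum_i\pi_i\mathbb E[h_i^2b_{s,i}^2]\le2\eta_n+C3^n\max_i(\mathbb Eh_i^2)^{1/2}.\tag{15}
$$

Fix $\varepsilon>0$, and let $\mathcal E_i=\{\max_{j\le t}|a_{j,i}|\ge\varepsilon\}$ and $\mathcal E_i'=\{\max_{j\le t}|b_{j,i}|\ge\varepsilon/2\}$. We have $\max_i\mathbb P(\mathcal E_i')\to0$, so (15) controls these events. On $\mathcal E_i\setminus\mathcal E_i'$ we have $b_{s,i}^2\le\sum_{j\le t}(a_{j,i}-b_{j,i})^2$. Together with (13), this proves the first of

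$$
\sum_i\pi_i\mathbb E[a_{s,i}^2\mathbf 1_{\mathcal E_i}]=o(1),\qquad
\epsilon^2\sum_i\omega_i\mathbb P(\mathcal E_i)=o(x^2\ell^2).\tag{16}
$$

The second follows from $\epsilon^2\omega_i\le\rho x^2\ell^2\pi_i$, Markov's inequality and (13).

**Step 2: expose one gradient at a time.** Write $\Phi_t=\sum_{s\le t}f_s$, where

$$
f_s(w_{\le s})=\mathbb E[\Phi_t\mid w_{\le s}]-\mathbb E[\Phi_t\mid w_{<s}],\qquad k_s(w_{<s})=\mathbb E[w_sf_s\mid w_{<s}] .
$$

These functions are defined everywhere by Gaussian integration. They are bounded, and they are continuous almost everywhere by Fubini's theorem and dominated convergence. Also $\mathbb Ek_s=K_{t,s}$.

Let $\operatorname{osc}_\varepsilon f(w)$ be the oscillation of $f$ on the open $\ell_\infty$-ball of radius $\varepsilon$ around $w$. For $f=f_s$ and $f=k_s$, it tends to zero in Gaussian $L^2$ as $\varepsilon\to0$.

Fix $s$, and put $W=f_s(X)-f_s(Z)$ and $\bar W=\mathbb E[W\mid Z_1,\dots,Z_{s-1}]$. Given this past, $W_i$ depends only on $Z_{s,i}$. Apply Lemma 7 conditionally, and then (16):

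$$
\epsilon^2\mathbb E\|W-\bar W\|_H^2\le\kappa\Delta^2\ell^2\,\mathbb E(\operatorname{osc}_\varepsilon f_s)^2+o(x^2\ell^2).
$$

Since $\varepsilon$ is arbitrary, this is $o(\Delta^2\ell^2)$. Let $U_t$ be the sum over $s$ of the centered vectors $\epsilon(W-\bar W)$.

The standard normal density $\varphi$ satisfies $\int|\varphi(w-a)-(1+aw)\varphi(w)|\,dw\le C\min\{|a|,a^2\}$. Hence $\bar W_i=k_s(X^i)a_{s,i}+O(\min\{|a_{s,i}|,a_{s,i}^2\})$, and

$$
|\bar W_i-k_s(Z^i)a_{s,i}|\le C|a_{s,i}|\big(\operatorname{osc}_\varepsilon k_s(Z^i)+\varepsilon+\mathbf 1_{\mathcal E_i}\big).
$$

Use (13), (15) and (16), then let $\varepsilon\to0$ and $n\to\infty$. This gives

$$
\epsilon^2\mathbb E|\bar W-k_s(Z)\circ a_s|^2=o(x^2\ell^2).
$$

**Step 3: average the random coefficient.** Put $k=k_s-K_{t,s}$. To finish (12), we must show that

$$
\frac{\epsilon^2}{x^2\ell^2}\,\mathbb E\|k(Z)\circ a_s\|_H^2\to0 .
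$$

In this normalization, replacing $a_s$ by $b_s^{(n)}$ makes a squared error of at most $C\eta_n+o(1)$. Replacing $k$ next by a centered polynomial $k'$ makes a squared error of at most $C3^n\|k-k'\|_{L^4}^2$.

By (14), $\epsilon b_s^{(n)}$ is a deterministic vector $v$ with $|v|\le Cx\ell$, plus fewer than $T$ terms of the form $\epsilon xAP(A)\phi(Z)$. Here each $P$ is bounded on $[0,1]$ by a constant, and each $\phi$ is a fixed centered polynomial. After multiplication by $k'(Z)$, the deterministic term has mean squared $H$-norm $O(\rho x^2\ell^2)$, by Lemma 7 and (6). By Lemma 8, each other term contributes $O(\epsilon^2x^2\rho\operatorname{tr}\Omega)=O(\rho x^2\ell^2)$. These two constants depend also on $k'$ and $n$.

Pass to the limit along the sequence, then let $k'\to k$ in $L^4$, and then let $n\to\infty$. This proves (12).

**Step 4: compare the losses.** Put $e=\theta_t-y_t$. By (11) and (12), $\mathbb E\|e\|_H^2=o(\Delta^2\ell^2)$ and $\|\mathbb Ee\|_H=o(x\ell)$. By (10), $\mathbb E\|y_t-\theta_0\|_H^2=O(\Delta^2\ell^2)$. Therefore

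$$
\mathbb E[L(\theta_t)-L(y_t)]=\theta_0^\top H\,\mathbb Ee+\mathbb E(y_t-\theta_0)^\top He+\tfrac12\mathbb E\|e\|_H^2=o(x+\Delta^2)\ell^2 .
$$

Since $x\le\bar\Delta$, this is the required bound. $\square$

## Appendix D. Proof of Theorem 3

**Localization.** Regularity and Lemma 7 give

$$
D\asymp\operatorname{tr}(HR),\qquad r^\top Hr\asymp\Lambda^2\ell^2,\qquad\mu^\top r\asymp\Lambda\ell^2,\qquad\chi^2\le\kappa .
$$

Thus $\mathcal B_{noise}\asymp B_0$ and $\epsilon_{max}\asymp1/(\Lambda\sqrt{B_0})$.

The function $\Phi_1$ is a positive multiple of the sign. For small $\delta$, Appendix B therefore gives $\epsilon^2\mathbb E\|V_1\|_H^2\asymp\Delta^2\ell^2$. By the triangle inequality, every rate with $\Delta\le c$ is admissible, where $c$ depends only on $\Phi_1$ and $\kappa$.

Conversely, an admissible rate, or a rate with mean loss at most $L(\theta_0)$, has $\mathbb EL(\theta_1)\le\max\{M,T\}L(\theta_0)$. It therefore satisfies $\Delta\le\bar\Delta$ for a constant $\bar\Delta\ge1$ depending on $M$, $T$, $\kappa$ and $\Phi_1$.

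At a fixed $\epsilon$, each history $X^i$ has a density, so it almost surely avoids the discontinuities of the $\Phi_t$. Induction and bounded convergence show that $J$ is continuous in $\epsilon$. Hence minimizers exist.

**The linear run.** By (10),

$$
F_t(x):=\frac{\mathbb EL(y_t)}{L(\theta_0)}=\int g_{t,0}(x\lambda)^2\,d\nu_d+\frac{x^2}u\cdot\frac{\mathbb E\|\sum_sg_{t,s}(xA)\xi_s\|_H^2}{\operatorname{tr}(HR)} .\tag{17}
$$

The last fraction is at least $K_{t,t}^2$, because the Hermite component linear in $Z_t$ is $K_{t,t}Z_t$. For $x\le1$ it is at most $C$, by Lemma 7.

The polynomial $g_{t,0}$ has degree $t$, with $g_{t,0}(0)=1$ and $g_{t,0}'(0)<0$. Thus $g_{t,0}(z)^2\ge1-Cz+cz^2$ for all $z\ge0$, and $g_{t,0}(z)^2\le1-cz+Cz^2$ for $0\le z\le1$. Since $\kappa^{-1}\le\int\lambda^2d\nu_d\le\int\lambda\,d\nu_d\le1$, we obtain

$$
F_t\ge1-Cx+c\Delta^2\quad(x\ge0),\qquad F_t\le1-cx+C\Delta^2\quad(0\le x\le1).\tag{18}
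$$

These constants do not depend on $M$.

**The optimum.** Apply Theorem 2 with $\eta=\min\{c,C\}/2$. On $\Delta\le\bar\Delta$, the ratio $J/L(\theta_0)$ then satisfies (18) with constants $c/2$ and $2C$.

Put $\bar u=u/(1+u)$, so that $\Delta^2=x^2/\bar u$. A small constant multiple of $\bar u$ is an admissible value of $x$, and it gives $J/L(\theta_0)\le1-c'\bar u$. Every minimizer therefore satisfies

$$
c'\bar u\le1-\frac{J_{opt}}{L(\theta_0)}\le2Cx-\frac{c\,x^2}{2\bar u}.
$$

It follows that $x\asymp\bar u$ and $1-J_{opt}/L(\theta_0)\asymp\bar u$. Finally,

$$
\epsilon_{opt}=\frac x{\Lambda\sqrt B}\asymp\frac1{\Lambda\sqrt{B_0}}\cdot\frac{\sqrt u}{1+u}\asymp\epsilon_{surge}(B).\qquad\square
$$

## Appendix E. Proof of Theorem 4

The functions $B\mapsto\psi(t\sqrt B)$, $t>0$, span a dense subspace of $C[B_1,B_2]$. Indeed, a signed measure annihilating them annihilates every $B^{k+1/2}$, by Taylor expansion in $t$. It then vanishes by the Weierstrass theorem. Choose a finite sum $P(B)=\sum_jc_j\psi(t_j\sqrt B)$ uniformly close to $(\psi(\sqrt B)/f(B))^{1/2}$.

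For each $j$ take $n$ coordinates with $r_i=t_j$, $\sigma_i=n^{-2}$ and $v_i=c_j/n$. Add one coordinate with $r_i=\sigma_i=1$ and $v_i=0$. Set $H=vv^\top+n^{-2}I$ and $\theta_0=H^{-1}Sr$. As $n\to\infty$, the numerator of $\epsilon_{opt}$ in (8) tends uniformly to $\psi(\sqrt B)$. Its denominator $\mathbb E(v^\top V_1)^2+d/n^2$ tends uniformly to $P(B)^2$. $\square$

## Appendix F. Proof of Theorem 5

**Lemma 9.** *Under fading memory there are $C_1,z_1>0$ and $z_0\in(0,1]$, with $C_1z_0\le\frac12$, such that for all $s\le t$,*

$$
(1-C_1z)^{t-s}\le g_{t,s}(z)\le(1-c_0z)^{t-s}\quad(0\le z\le z_0),\qquad|g_{t,0}(z)|\ge2^t\quad(z\ge z_1).
$$

*Proof.* Drop the second index. Take $C_1=C_0/(1-\sqrt\vartheta)$, and choose $z_0$ so that also $1-C_1z_0\ge\sqrt\vartheta$. Suppose that $g_j\ge\sqrt\vartheta\,g_{j-1}>0$ at all earlier steps. Then $g_{j-1}\le\vartheta^{-(t-j)/2}g_{t-1}$, so the sum in (9) lies between $c_0g_{t-1}$ and $C_1g_{t-1}$. Hence $g_t/g_{t-1}\in[1-C_1z,1-c_0z]$, and the induction continues.

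For the second claim put $\gamma=1+2C_0/c_0\ge2$. If $|g_j|\ge\gamma|g_{j-1}|$ at all earlier steps, then $\sum_{j<t}K_{t,j}|g_{j-1}|\le\frac{c_0}2|g_{t-1}|$. Thus $|g_t|\ge(c_0z/2-1)|g_{t-1}|\ge\gamma|g_{t-1}|$ for $z\ge z_1:=2(\gamma+1)/c_0$. $\square$

Fix $n$ and $T$, so that $u=n/T$. For large $d$ the problems are regular with a common constant, because $\operatorname{tr}\Omega\le\kappa_0^2\operatorname{tr}(HR)$ and $\int\lambda^2d\nu>0$. By Appendix D we may restrict to $\Delta\le\bar\Delta$.

Expand the noise term of (17) in Hermite polynomials, and use $\kappa_0^{-1}I\preceq R^{\circ k}\preceq\kappa_0I$. Weak convergence and Theorem 2 then show that, for large $d$ and uniformly on this range,

$$
\frac{\mathbb EL(\theta_t)}{L(\theta_0)}\asymp\bar F_t(x):=\int g_{t,0}(x\lambda)^2d\nu+\frac{x^2}u\int\mathbb E\Big(\sum_{s=1}^tg_{t,s}(x\lambda)\Phi_s(w)\Big)^2dm .
$$

The constants depend only on $\kappa_0$. The additive errors are absorbed because $\bar F_t$ is continuous and positive.

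We compare $\bar F_t$ with

$$
\phi_t(x)=(1+xt)^{-p}+\frac{x^2t}u(1+xt)^{-q}.
$$

**Lower bound for all $x$.** Restrict both integrals to $\lambda\le z_0/(1+xt)$. There $g_{t,s}\ge\frac12$ by Lemma 9. The linear Hermite terms contribute

$$
\sum_j\Big(\sum_{s\ge j}g_{t,s}K_{s,j}\Big)^2\ge tc_0^2/4
$$

to the inner expectation. Hence $\bar F_t\gtrsim\phi_t$.

**Upper bound for $x\le z_0$.** Fading memory bounds the inner expectation by $C\sum_sg_{t,s}^2$. We also have $\int e^{-v\lambda}d\nu\lesssim(1+v)^{-p}$ and $\int e^{-v\lambda}dm\lesssim(1+v)^{-q}$. Since $q<1$ and $x\le1$, we have $\sum_{j=0}^{t-1}(1+xj)^{-q}\lesssim t(1+xt)^{-q}$. Lemma 9 now gives $\bar F_t\lesssim\phi_t$.

If $p<1$, then $\frac1T\sum_t\phi_t\asymp\phi_T$. Put $\tau=xT$. For either score, $J/L(\theta_0)$ is therefore bounded below by a constant times

$$
f(\tau)=(1+\tau)^{-p}+\frac{\tau^2}n(1+\tau)^{-q},
$$

and it is bounded above by a constant times $f(\tau)$ when $x\le z_0$.

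**Large $x$.** Choose $\lambda_0>0$ with $\nu([\lambda_0,1])\ge\frac12$. For $x\ge z_1/\lambda_0$, Lemma 9 gives $\int g_{t,0}(x\lambda)^2d\nu\ge2$ for every $t\ge1$. By (17) and Theorem 2, such rates are worse than $\epsilon=0$. Hence every minimizer has $\tau\lesssim T$.

**The optimum.** Put $\bar T=\min\{T,T_*\}$ and test $\tau=z_0\bar T$. This rate has $\Delta^2\le z_0^2(1+T_*/n)\le2z_0^2$, so it is admissible after decreasing $z_0$ if necessary. It also has $f(\tau)\lesssim\bar T^{-p}$. Every minimizer therefore has $f(\tau)\lesssim\bar T^{-p}$.

For large $n_0$, the first term of $f$ forces $\tau\ge1$ and $\tau\gtrsim\bar T$. If $T_*\le T$, the second term forces $\tau^{2-q}\lesssim nT_*^{-p}=T_*^{2-q}$. Together with $\tau\lesssim T$, this gives $\tau\asymp\bar T$ and $J_{opt}\asymp L(\theta_0)\bar T^{-p}$. The theorem follows from $T_*/T=B/B_{peak}$ and $\epsilon=\tau/(T\Lambda\sqrt B)$. $\square$

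## Appendix G. Proof of Theorem 6

Put $z=\sqrt{2/\pi}\,x$, and now let $\tau=zT$. As $d\to\infty$, Theorem 2 and (17) show that $J/L(\theta_0)$ converges locally uniformly to

$$
\bar F(z)=\int(1-z\lambda)^{2T}d\nu+\frac{\pi\tau^2}{2nT}\sum_{j=0}^{T-1}\int(1-z\lambda)^{2j}dm .
$$

Now let $n,T\to\infty$. By Theorem 5 we need only consider $\tau\asymp\min\{T,T_*\}$. On this range $z$ is bounded and $\tau\to\infty$.

Integration by parts gives $\int e^{-v\lambda}d\nu\sim c_\nu\Gamma(p+1)v^{-p}$ as $v\to\infty$, and likewise for $m$. Given $\eta>0$, we have $e^{-(1+\eta)z\lambda}\le1-z\lambda\le e^{-z\lambda}$ on a small fixed interval $[0,\lambda_1]$. Restrict to this interval, compare the sum with an integral, and let $\eta\to0$. The result is $\bar F\ge(1-o(1))\Psi(\tau)$, where

$$
\Psi(\tau)=C_\nu\tau^{-p}+\frac{C_m\tau^{2-q}}n,\qquad
C_\nu=\frac{c_\nu\Gamma(p+1)}{2^p},\quad C_m=\frac{\pi c_m\Gamma(q+1)}{2^{q+1}(1-q)} .
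$$

Suppose that $z$ stays below a constant smaller than $2$. Then $|1-z\lambda|\le e^{-cz}$ on $[\lambda_1,1]$. This interval contributes $O(e^{-2c\tau})$ to the first integral and $O(T/\tau)=o(T\tau^{-q})$ to the sum. Hence $\bar F\sim\Psi(\tau)$. If instead $z$ stays above a constant larger than $2$, then $\bar F\to\infty$, because $1\in\operatorname{supp}\nu$.

The minimizer of $\Psi$ is

$$
\tau_n=\Big(\frac{pC_\nu n}{(2-q)C_m}\Big)^{1/(p+2-q)}.
$$

Put $\bar\tau=\min\{\tau_n,2T\}$, and pass to a subsequence on which $\bar\tau/\tau_n\to h\in[0,1]$. Then

$$
\frac{\bar\tau^p\,\Psi(v\bar\tau)}{C_\nu}\to v^{-p}+\frac p{2-q}\,h^{p+2-q}v^{2-q}.
$$

This limit is strictly decreasing on $(0,1]$. Each fixed $v<1$ has $z\le2v<2$. It is admissible, since its limiting first-step loss ratio is at most $1+\pi\bar\tau^2/(2nT)=1+o(1)$. If $h=1$, the limit is strictly increasing on $[1,\infty)$. If $h<1$, then eventually $\bar\tau=2T$, so every $v>1$ has $z=2v>2$ and is excluded.

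In both cases the minimizers satisfy $\tau\sim\bar\tau$. With $\hat B=2N/\tau_n$, this reads $z\sim2\min\{B/\hat B,1\}$. Substituting into $\epsilon=\sqrt{\pi/2}\,z/(\Lambda\sqrt B)$ completes the proof. $\square$
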